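# Optimal estimation of volatility from noisy high frequency data when volatility is arbitrarily irregular

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how precisely the quadratic variation of a continuous price can be estimated under microstructure noise when nothing is assumed about volatility. We construct one estimator whose mean squared error, for every continuous local martingale, is within a factor $\sqrt{\log n}$ of an explicit functional of the volatility path. This functional is a local minimax lower bound at every path, and the logarithmic factor cannot be removed. The estimator attains the efficiency bound $8a_0\int_0^1\sigma_t^3dt$ for every positive volatility process with $\int_0^1\sigma_t^3\sqrt{\log(e+\sigma_t)}\,dt<\infty$. This condition is sharp: under any weaker integrability condition there is a model in which no estimator converges at rate $n^{1/4}$. For exploding or multifractal volatility with $L^q$-spectrum $\tau$, the optimal rate has exponent $\gamma/2$, where $\tau(2-\gamma)=\gamma$. Realized kernels on a fixed number of regular blocks can miss it by a power of $n$.

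**Keywords:** high frequency data; integrated volatility; market microstructure noise; multifractal volatility; oracle inequality; realized kernels; volatility bursts

## 1 Introduction

From $n$ noisy observations of a diffusion on $[0,1]$, integrated volatility can be estimated at best at rate $n^{1/4}$ (Gloter and Jacod, 2001). This rate is reached by the multi-scale estimator (Zhang, 2006), realized kernels (RK; Barndorff-Nielsen et al., 2008), pre-averaging (Jacod et al., 2009) and quasi-maximum likelihood (QMLE; Xiu, 2010).

For Gaussian noise of variance $a_0^2$ and smooth deterministic volatility, Reiß (2011) showed that the smallest asymptotic variance is
$$AVAR^{(Bound)}=8a_0\int_0^1\sigma_t^3\,dt .$$
Altmeyer and Bibinger (2015) attain this value when $\sigma$ does not vanish and is either an Itô semimartingale or Hölder continuous of order above $1/2$. Jacod and Mykland (2015) come within 7% of it with adaptive pre-averaging.

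Our starting point is Clinet and Potiron (2018). They express the distance of the RK and the QMLE from the bound through two measures of heteroskedasticity, and they recover the loss by estimating on $B$ regular blocks. The loss arises because the variance of these estimators is driven by the quarticity $\int\sigma^4$, whereas the bound involves only the tricity $\int\sigma^3$. It becomes arbitrarily large as volatility concentrates.

In all these works volatility is locally bounded, and nearly constant on most short intervals. Yet short bursts of volatility are a marked feature of tick data (Christensen et al., 2014), and in multifractal models (Bacry et al., 2001) spot volatility does not even exist. This raises two questions. Is finite tricity enough to reach the bound? And what replaces the bound when volatility is more irregular still? We answer both with a single estimator.

1. For every continuous local martingale, its mean squared error is within a factor $\sqrt{\log n}$ of an explicit functional $V_n$ of the volatility path (Theorem 2). No estimator beats $V_n$ near any path, and the factor $\sqrt{\log n}$ is unavoidable (Theorem 3).
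2. It reaches the optimal polynomial rate, which is read off the $L^q$-spectrum of the quadratic variation (Corollary 4).
3. It attains $AVAR^{(Bound)}$, with a feasible central limit theorem, whenever $\sigma>0$ and $\int\sigma^3\sqrt{\log(e+\sigma)}<\infty$ (Theorem 5). No continuity, boundedness or dynamics are required of $\sigma$, and leverage is arbitrary.
4. This integrability condition cannot be weakened for any estimator (Theorem 7). In particular, finite tricity is not enough.

For an example, take $\sigma_t^2=|t-\frac12|^{-0.6}$. The tricity is finite and the quarticity is not. For any fixed $B$, the local RK has variance at least $n^{-0.43}$ for large $n$. The estimator below has asymptotic variance $n^{-1/2}AVAR^{(Bound)}$. So the choice of localization can affect the rate as well as the constant.

Several ingredients are borrowed. The kernel $(1+x)e^{-x}$ is the optimal one of Barndorff-Nielsen et al. (2008); see also Koike (2017). Our filter is a variant of the intersection of confidence intervals rule of Goldenshluger and Nemirovski (1997), and comparison with a spatial oracle goes back to Donoho and Johnstone (1994). Hoffmann et al. (2012) use thresholding under noise for the different problem of estimating spot volatility. The link between adaptive partitions and $L^q$-spectra follows Birman and Solomjak (1967) and Kesseböhmer and Niemann (2022), who obtain a related fixed point equation for Kreĭn–Feller operators. The mixture argument in our impossibility results is classical (Ingster and Suslina, 2003).

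Section 2 shows where regular blocks fail. Section 3 gives the model, the estimator and its finite sample theory. Section 4 treats exact efficiency, and Section 5 concludes. All proofs are in the Appendix.

## 2 Limitations of regular blocks

Let $t_i=i/n$. A *clock* is a finite measure $\mu$ on $(0,1]$ without atoms. The clock of a continuous price $X$ is $\mu(dt)=d[X]_t$. We write $\mathbb P_\mu$ for the model in which $X_t=W_{\mu(0,t]}$, with $W$ a Brownian motion, and $Z_i=X_{t_i}+\epsilon_i$ is observed with independent $\mathcal N(0,a_0^2)$ errors, $0<a_0\le1$.

The central quantity of the paper is
$$V_n(\mu)=\min_{\mathcal P}\sum_{I\in\mathcal P}\Big(\mu(I)+\frac1{n|I|}\Big)^2,\tag{2.1}$$
where $\mathcal P$ ranges over the partitions of $(0,1]$ into intervals with endpoints on the grid. The two terms are the variance of the price move over $I$ and the order of the variance of the noise averaged over $I$.

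For constant volatility, $V_n$ is of order $\sigma^3n^{-1/2}$. In general, $(x+y)^2\ge x^{3/2}y^{1/2}$ and Hölder's inequality give
$$V_n(\mu)\ge\mu(0,1]^{3/2}n^{-1/2}.\tag{2.2}$$

For $\mu\ne0$ and $q\ge1$, the $L^q$-spectrum is
$$\tau(q)=\liminf_{j\to\infty}\ -\frac1j\log_2\sum_{I\text{ dyadic},\ |I|=2^{-j}}\mu(I)^q .$$
It is concave and nondecreasing, with $0\le\tau(q)\le q-1$. Hence there is a unique $\gamma=\gamma(\mu)\in[0,\frac12]$ such that
$$\tau(2-\gamma)=\gamma.\tag{2.3}$$
We will see that $\gamma$ is the optimal exponent for the mean squared error. For bounded volatility, $\gamma=\frac12$, and the corresponding power $2-\gamma=\frac32$ of $\sigma^2$ gives the tricity.

The local RK of Clinet and Potiron, with kernel $\omega$ and bandwidths $L_1,\dots,L_B$, is
$$\sum_{j=1}^B\ \sum_{i\in\text{block }j}\Delta Z_i\Big\{\Delta Z_i+\sum_{h=1}^{L_j}\omega\Big(\frac{h-1}{L_j}\Big)(\Delta Z_{i-h}+\Delta Z_{i+h})\Big\},$$
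where $\Delta Z_i=Z_i-Z_{i-1}$.

**Proposition 1** (loss of rate for the local RK). *Suppose that $\tau(2)=d\in(0,1)$ exists as a limit. Fix $B$ and a continuous kernel with $\omega(0)=1$. Under $\mathbb P_\mu$, for any deterministic bandwidths $L_j\le n/(5B)$, the local RK has variance at least $n^{-2d/(3+d)-o(1)}$, even if the noise is removed at the block endpoints. Moreover,*
$$\frac{2d}{3+d}<\frac d{1+d}\le\gamma(\mu).$$

The table gives three examples. For the last spectrum, see Rhodes and Vargas (2014).

| Clock | $\tau(q)$, $1\le q\le2$ | RK exponent, at most | $\gamma$ |
|---|---|---|---|
| $\sigma_t^2=\lvert t-\frac12\rvert^{-0.6}$ | $\min(q-1,\ 0.4q)$ | 0.421 | 0.5 |
| $\sigma_t^2=\lvert t-\frac12\rvert^{-0.8}$ | $\min(q-1,\ 0.2q)$ | 0.235 | 0.333 |
| Lognormal chaos, intermittency $0.2$ | $(q-1)(1-0.1q)$ | 0.421 | 0.458 |

## 3 Adaptive local estimation

### 3.1 The model

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, the log-price is
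$$X_t=X_0+\int_0^tb_s\,d[X]_s+X^m_t .$$
Here $X^m$ is a continuous local martingale started at zero, and $b$ is predictable with $\int_0^1b_s^2\,d[X]_s<\infty$ almost surely. This is the usual no-arbitrage form of the drift. The clock $\mu=d[X]$ is random and may depend on the price in any adapted way. The target is $[X]_1$.

We observe $Z_i=X_{t_i}+\epsilon_i$ for $1\le i\le n$. The errors are i.i.d., independent of $\mathcal F$, centered, with unknown variance $a_0^2>0$. They are sub-Gaussian with a known bound on the constant, and we choose the price unit so that
$$\mathbb Ee^{u\epsilon_i}\le e^{u^2/2},\qquad u\in\mathbb R .$$
In particular $a_0\le1$. To dispose of the initial end effect we take $X_0$ as observed, and set $Z_i=X_0$ and $\epsilon_i=0$ for $i\le0$. Remark 1 discusses this convention.

### 3.2 Definition of the estimator

Let $H_i$ be a forecast of $Z_i$ computed from the earlier observations, with $H_0=X_0$. Define
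$$S_j(H)=\sum_{i=1}^j\big\{(Z_i-H_{i-1})^2-(Z_i-H_i)^2\big\}.$$
Itô's formula for $(X_s-H_{i-1})^2$ on $[t_{i-1},t_i]$ gives
$$S_j(H)-[X]_{t_j}=2\sum_{i=1}^j\Big\{\int_{t_{i-1}}^{t_i}(X_s-H_{i-1})\,dX_s+\epsilon_i\Delta H_i\Big\}-(X_{t_j}-H_j)^2.\tag{3.1}$$
So $S_n(H)$ is accurate when $H$ stays close to $X$ and has small increments. We build such a forecast in three steps. Throughout, $n\ge10$ and $\operatorname{med}$ denotes the median of three numbers.

**A robust forecast.** Let $4^J$ be the largest power of $4$ not exceeding $\sqrt n$. For $0\le k\le J$, put
$$m_k=4^{J-k},\qquad\lambda_k=30\sqrt{\frac{k+1}{m_k}},\qquad A_i^k=\frac1{m_k^2}\sum_{u,v=0}^{m_k-1}Z_{i-1-u-v}.$$
We start from the longest average and correct it when a shorter one disagrees:
$$R_i^0=A_i^0,\qquad R_i^k=\operatorname{med}\big(A_i^k-\lambda_k,\ R_i^{k-1},\ A_i^k+\lambda_k\big),\qquad R_i=R_i^J .$$
The estimator $S_n(R)$ already satisfies Theorem 2 and Corollary 4. The next two steps serve only to obtain the exact constant.

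**A kernel forecast.** Let $B=\lceil\log n\rceil$, $N=\lceil n^{2/3}\rceil$ and $n_j=\lfloor jn/B\rfloor$. Block $j$ consists of the indices $n_{j-1}<i\le n_j$. Put $\hat\sigma_1=\hat\sigma_2=0$ and
$$\hat\sigma_j^2=\frac{n\,\big(S_{n_{j-1}}(R)-S_{n_{j-2}}(R)\big)_+}{n_{j-1}-n_{j-2}}\quad(j\ge3),\qquad\hat a^2=\frac1{2n_1}\sum_{i=2}^{n_1}(\Delta Z_i)^2 .$$
Let $c_j=\operatorname{med}(1/B,\ \hat\sigma_j/\hat a,\ B)$, with $c_j=1$ if $\hat a=0$. On block $j$, define
$$F_i=Z_{i-1}-\sum_{h=1}^{N-1}\omega\Big(\frac{c_jh}{\sqrt n}\Big)\Delta Z_{i-h},\qquad\omega(x)=(1+x)e^{-x}.$$
On each block, $S(F)$ is a flat-top RK up to end terms.

**Combining the two.** We follow $F$ as long as it stays within a cap of $R$, and lower the cap if large disagreements are too frequent. Let
$$\Phi(s)=s^3\sqrt{\log(e+s)},\qquad\Psi(x)=\frac{x^6}{\log(e+x)} .$$
Let $d_i$ be the distance from $i$ to $\{0,1,\dots,n_2\}\cup\{n_3,n_4,\dots,n_B\}$, and let $w_i=\operatorname{med}(0,\ d_i/N-2,\ 1)$. Fix a constant $\Lambda>0$. Starting from $O_0=G_0=0$, define for $i$ in block $j$
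$$
\begin{aligned}
K_i&=\Big(\frac1{\max(O_{i-1},1/B)}-1\Big)_+,\\
G_i&=w_i\operatorname{med}\big(-K_i,\ n^{1/4}(F_i-R_i),\ K_i\big),\\
O_i&=O_{i-1}+\frac1n\big\{\Psi(|G_i|)-\Lambda\big(1+\Phi(\hat\sigma_j)\big)\big\}.
\end{aligned}
$$
With $H_i=R_i+n^{-1/4}G_i$, the estimator is
$$\tilde Q=\operatorname{med}\Big(S_n(R)-\big(\tfrac{\log n}n\big)^{1/4},\ S_n(H),\ S_n(R)+\big(\tfrac{\log n}n\big)^{1/4}\Big).$$

### 3.3 Finite sample theory and rates

**Theorem 2** (oracle inequality). *There is an absolute constant $C$ such that, for every $n\ge10$ and every continuous local martingale $X$,*
$$\mathbb E\big(\tilde Q-[X]_1\big)^2\le C\sqrt{\log n}\,\big\{\mathbb EV_n(\mu)+n^{-1/2}\big\}.$$

By (2.2), the term $n^{-1/2}$ does not affect the order of the bound for any nonconstant price.

For the converse, we define the local minimax risk at a deterministic clock $\mu$ by
$$\mathcal R_n(\mu,\delta)=\inf_{\hat Q}\ \sup_{(1-\delta)\mu\le\mu'\le(1+\delta)\mu}\mathbb E_{\mu'}\big(\hat Q-\mu'(0,1]\big)^2 .$$
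The infimum is over all estimators, including those that use $\mu$.

**Theorem 3** (optimality of the oracle inequality). *Let the noise be Gaussian. There is $c>0$, depending only on $a_0$, with the following properties.*

*(i) For every clock with $\mu(0,1]\ge1/n$, we have $\mathcal R_n(\mu,\frac12)\ge cV_n(\mu)$.*

*(ii) For every large $n$ there is a continuous martingale, with $\mathbb EV_n(\mu)<\infty$, for which every estimator satisfies*
$$\mathbb E\big(\hat Q-[X]_1\big)^2\ge c\sqrt{\log n}\,\big\{\mathbb EV_n(\mu)+n^{-1/2}\big\}.$$

**Corollary 4** (optimal rate for an arbitrary clock).

*(i) In the model of Section 3.1, if $\gamma(\mu)\ge\gamma_0>0$ almost surely, then $\tilde Q-[X]_1=O_{\mathbb P}(n^{-g/2})$ for every $g<\gamma_0$.*

*(ii) For every deterministic clock $\mu\neq0$ and every $g>\gamma(\mu)$, we have $\limsup_nn^g\,\mathcal R_n(\mu,\frac12)=\infty$.*

## 4 When can the efficiency bound be attained?

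In this section $\mu(dt)=\sigma_t^2dt$, with $\sigma\ge0$ predictable.

### 4.1 The attainable case: a logarithm beyond finite tricity

**Theorem 5** (efficient CLT). *There is an absolute constant $\Lambda_0$ such that the following holds for $\Lambda\ge\Lambda_0$. Suppose that, almost surely, $\sigma_t>0$ for almost every $t$ and*
$$\int_0^1\sigma_t^3\sqrt{\log(e+\sigma_t)}\,dt<\infty.\tag{4.1}$$
*Then, $\mathcal F$-stably in law,*
$$n^{1/4}\Big(\tilde Q-\int_0^1\sigma_t^2dt\Big)\to\mathcal{MN}\Big(0,\ 8a_0\int_0^1\sigma_t^3dt\Big).$$
*Moreover, $\widehat{AVAR}=8\hat aB^{-1}\sum_j\hat\sigma_j^3$ is consistent for the limiting variance, so the studentized error converges to $\mathcal N(0,1)$.*

The limiting variance is still the efficiency bound when volatility is merely measurable.

**Proposition 6** (the bound without smoothness). *For every deterministic $\sigma\in L^2[0,1]$ and every $\delta\in(0,1)$,*
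$$\liminf_n\sqrt n\,\mathcal R_n(\mu,\delta)\ge8a_0\int_0^1\sigma_t^3dt\in[0,\infty].$$

**Remark 1.** If $X_0$ is not observed, drop the first $2m_0$ summands from $S_n(R)$ and $S_n(H)$. The remaining terms do not involve $X_0$. The same proofs give Theorems 2 and 5 for the target $[X]_1-[X]_{t_{2m_0}}$. This differs from $[X]_1$ by $O_{\mathbb P}(n^{-1/2})$ when $\sigma$ is bounded near time zero.

### 4.2 The unattainable case: any weaker condition

**Theorem 7** (sharpness of the integrability condition). *Let the noise be Gaussian, and let $\phi:[0,\infty)\to[0,\infty)$ satisfy $\liminf_{s\to\infty}\phi(s)/\Phi(s)=0$. There are a constant $C$ and a continuous martingale with*
$$\sigma\ge1,\qquad\int_0^1\{\phi(\sigma_t)+\sigma_t^3\}\,dt\le C\quad\text{a.s.},$$
*such that $n^{1/4}(\hat Q_n-\int_0^1\sigma_t^2dt)$ is not tight for any sequence of estimators $\hat Q_n$.*

This is a single model, and the estimators may use its law. The obstruction is a sequence of short bursts, each of which ends when the price returns to its earlier level. A burst of this kind can carry much more than $n^{-1/4}$ of quadratic variation and still be undetectable, because its location is unknown.

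## 5 Conclusion

For continuous prices, the difficulty of estimating quadratic variation under noise is described by the partition functional (2.1), at every volatility path. One estimator matches it up to an unavoidable factor $\sqrt{\log n}$, and is exactly efficient under the sharp condition (4.1).

The results assume sub-Gaussian noise and a price without jumps. The constants in the estimator were chosen to keep the proofs short, and we make no claim about its numerical performance. The counterexamples in Theorems 3(ii) and 7 use leverage. We do not know whether the logarithms are needed when volatility is independent of the Brownian motion driving the price.

## 6 Appendix: proofs

### 6.1 Notation

We extend $X$ by constants outside $[0,1]$, so that $\mu$ and $\sigma$ vanish there. We realize the noise as $\epsilon_i=\varepsilon_{t_i}$ for an i.i.d. family $(\varepsilon_s)$ indexed by the rationals of $(0,1]$. Let $(\mathcal G_t)$ be the usual augmentation of $\mathcal F_t\vee\sigma(\varepsilon_s:s\le t)$, with $\mathcal G_t=\mathcal G_0$ for $t<0$.

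In Sections 6.2 and 6.3, $X$ is a local martingale and all constants $C$ are absolute. We use the function
$$f(x)=\frac{x^3}{(1+x)^2}.$$
It is increasing and convex, and satisfies
$$\tfrac14\min(x,x^3)\le f(x)\le\min(x,x^3),\qquad f(2x)\le8f(x),\qquad x\le1+4f(x).$$
Note also that $2\lambda_{k-1}\le\lambda_k\le3\lambda_{k-1}$ and $1/m_k\le\lambda_k^2$.

Let $\mathcal I_k$ be the family of windows $(t_{(l-3)m_k},t_{lm_k}]$, $1\le l\le\lceil n/m_k\rceil$. Each point lies in at most three of them. Let $I_{k,i}$ be the window with $l=\lceil i/m_k\rceil$, and let $\operatorname{osc}(I)$ be the oscillation of $X$ on $I$. Put $\delta_i=\mu(t_{i-1},t_i]$ and
$$\Sigma_k=\lambda_k^4\sum_{I\in\mathcal I_k}\Big\{f\Big(\frac{\mu(I)}{\lambda_k^2}\Big)+e^{-6k}\Big\},\qquad\Theta=\sum_{i=1}^n\delta_i^2 .$$

Let $\bar\epsilon_i^k$ be the noise part of $A_i^k$, and define
$$\nu_{k,i}=\max\big(|\bar\epsilon^k_i|,\ |\bar\epsilon^k_{i-1}|,\ m_k|\Delta\bar\epsilon^k_i|\big),\qquad u_{k,i}=\operatorname{osc}(I_{k,i})+\nu_{k,i},\qquad\chi_{k,i}=\mathbb 1\{u_{k,i}>\lambda_k/3\}.$$
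We call level $k$ *active* at $i$ if $\chi_{k,i}=1$. Since $\Delta A_i^k=m_k^{-2}\sum_{u=0}^{m_k-1}(Z_{i-1-u}-Z_{i-1-u-m_k})$, we have, for $t\in[t_{i-1},t_i]$ and $j\in\{i-1,i\}$,
$$|A_j^k-X_t|\le u_{k,i},\qquad|\Delta A_i^k|\le u_{k,i}/m_k.\tag{6.1}$$

### 6.2 Estimates for the robust forecast

**Lemma 6.1.** *For $t\in[t_{i-1},t_i]$ and $j\in\{i-1,i\}$,*
$$|X_t-R_j|\le4\max\Big(\lambda_0,\ \max_k\lambda_k\chi_{k,i},\ u_{J,i}\chi_{J,i}\Big),\qquad|\Delta R_i|\le12\max\Big(\frac{\lambda_0}{m_0},\ \max_k\frac{u_{k,i}\chi_{k,i}}{m_k}\Big).$$

*Proof.* We drop the index $i$ from $u$. We always have $|R_j^k-X_t|\le\lambda_k+u_k$. If a level $k\ge1$ is inactive, step $k$ projects onto an interval containing $X_t$, so it does not increase the distance to $X_t$.

If no level is active, this gives $|R_j-X_t|\le\lambda_0$. If the largest active level is $k<J$, it gives $|R_j-X_t|\le\frac43\lambda_{k+1}\le4\lambda_k$. If level $J$ is active, then $|R_j-X_t|\le\lambda_J+u_J\le4u_J$. This proves the first bound.

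If levels $k-1$ and $k$ are both inactive, then
$$|R_j^{k-1}-A_j^k|\le\tfrac43\lambda_{k-1}+\tfrac13\lambda_k\le\lambda_k\qquad(j=i-1,i),$$
so $\Delta R_i^k=\Delta R_i^{k-1}$. In all cases $|\Delta R_i^k|\le\max(|\Delta R_i^{k-1}|,u_k/m_k)$, by (6.1) and because the median is 1-Lipschitz for the maximum norm. Finally, if $k$ is inactive and $k-1$ is active, then $u_k/m_k\le12u_{k-1}/m_{k-1}$. The second bound follows by induction on $k$. ∎

**Lemma 6.2.** *For $s\le\inf I_{k,i}$,*
$$\mathbb E\big[(1+u_{k,i}^2/\lambda_k^2)\chi_{k,i}\mid\mathcal G_s\big]\le C\,\mathbb E\big[f(\mu(I_{k,i})/\lambda_k^2)+e^{-6k}\mid\mathcal G_s\big].\tag{6.2}$$
*Moreover,*
$$\mathbb E\sum_i\Big(\lambda_k^2\delta_i+\frac{u_{k,i}^2}{m_k^2}\Big)\chi_{k,i}+\max_i\lambda_k^4\,\mathbb E\chi_{k,i}\le C\,\mathbb E\Sigma_k,\tag{6.3}$$
$$\mathbb E\sum_iu_{J,i}^2\chi_{J,i}\delta_i+\max_i\mathbb Eu_{J,i}^4\chi_{J,i}\le C\,\mathbb E(\Sigma_J+\Theta).\tag{6.4}$$

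*Proof.* Each of the three linear forms in $\nu_{k,i}$ has squared coefficients summing to at most $2/m_k$. Hence $\mathbb P(\nu_{k,i}>x)\le6e^{-m_kx^2/4}$. Since $30^2/144>6$,
$$\mathbb E\big[\nu_{k,i}^p\mathbb 1\{\nu_{k,i}>\lambda_k/6\}\big]\le C\lambda_k^pe^{-6k},\qquad p=0,2,4.\tag{6.5}$$
For the same $p$, with $I=I_{k,i}$,
$$u_{k,i}^p\chi_{k,i}\le2^p\operatorname{osc}(I)^p\,\mathbb 1\{\operatorname{osc}(I)>\lambda_k/6\}+2^p\nu_{k,i}^p\mathbb 1\{\nu_{k,i}>\lambda_k/6\}.\tag{6.6}$$

We use the Burkholder–Davis–Gundy (BDG) inequality for moderate functions (Revuz and Yor, 1999, Theorem IV.4.10). If $g$ is continuous and increasing, with $g(0)=0$ and $g(2x)\le\kappa g(x)$, then $\mathbb Eg(\sup|Y|)\le C_\kappa\mathbb Eg([Y]_\infty^{1/2})$ for every continuous local martingale $Y$ started at zero. Apply it to the increments of $X$ over $I$, multiplied by the indicator of an event of $\mathcal G_s$. This gives
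$$\mathbb E\big[f(\operatorname{osc}(I)^2/\lambda_k^2)\mid\mathcal G_s\big]\le C\,\mathbb E\big[f(\mu(I)/\lambda_k^2)\mid\mathcal G_s\big].\tag{6.7}$$
Since $(1+x)\mathbb 1\{x>1/36\}\le Cf(x)$, (6.2) follows from (6.5)–(6.7).

Each window serves at most $m_k$ indices $i$, so (6.2) bounds the terms of (6.3) that do not contain $\delta_i$. For the remaining term, (6.5), (6.6) and the independence of the noise give
$$\mathbb E\sum_i\lambda_k^2\delta_i\chi_{k,i}\le\lambda_k^4\sum_{I\in\mathcal I_k}\mathbb E\Big[\frac{\mu(I)}{\lambda_k^2}\big(\mathbb 1\{\operatorname{osc}(I)>\lambda_k/6\}+Ce^{-6k}\big)\Big].$$
This is at most $C\mathbb E\Sigma_k$, by $x\le1+4f(x)$ and (6.7).

For (6.4), use (6.5) and (6.6) again. The windows of $\mathcal I_J$ consist of three steps, and $\mathbb E[\operatorname{osc}(I)^2\mu(I)+\operatorname{osc}(I)^4]\le C\mathbb E\mu(I)^2$ by BDG. ∎

**Lemma 6.3.** *For every clock, $\sum_k\Sigma_k+\Theta\le C(\sqrt{\log n}\,V_n+n^{-1/2})$.*

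*Proof.* Clearly $\Theta\le V_n$. The terms $e^{-6k}$ contribute at most
$$Cn^{-1/2}\sum_k(k+1)^264^ke^{-6k}\le Cn^{-1/2}.$$

Take any grid partition, and for a cell $P$ put $y_P=\mu(P)+900(J+1)/(n|P|)$. Call $P$ *light* at level $k$ if $y_P<\lambda_k^2$. A light cell has more than $m_k$ steps, so a window of $\mathcal I_k$ meets at most four light cells. Split $\mu(I)$ into the mass $x$ coming from light cells and the rest $x'$, and use $f(x+x')\le8(x^3+x')$. This gives
$$\lambda_k^4\sum_{I\in\mathcal I_k}f\Big(\frac{\mu(I)}{\lambda_k^2}\Big)\le C\sum_{P:\,y_P<\lambda_k^2}\frac{\mu(P)^3}{\lambda_k^2}+C\sum_{P:\,y_P\ge\lambda_k^2}\lambda_k^2\mu(P).$$
Since $\lambda_k$ grows geometrically, the sum over $k$ is at most $C\sum_Py_P^2$.

It remains to choose the partition. Let $r=\lceil\sqrt{J+1}\rceil$ and start from a minimizer in (2.1). If it has at least $r$ cells, merge consecutive cells $I$ into groups $P$ of $r$ to $2r-1$ cells. By convexity,
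$$\mu(P)^2\le2r\sum_{I\subset P}\mu(I)^2,\qquad|P|^{-2}\le r^{-3}\sum_{I\subset P}|I|^{-2}.$$
Hence $\sum_Py_P^2\le CrV_n$. If the minimizer has fewer than $r$ cells, take the single cell $P=(0,1]$. Then $y_P^2\le2rV_n+C(J+1)^2n^{-2}$. ∎

**Lemma 6.4.** *Let $\mu(dt)=\sigma_t^2dt$ and*
$$\varphi_k(s)=(k+1)^264^k\Big\{f\Big(\frac{s^2}{(k+1)16^k}\Big)+e^{-6k}\Big\}.$$
*Then $\sum_{k\ge0}\varphi_k(s)\le C(1+\Phi(s))$, and for $I\in\mathcal I_k$,*
$$(k+1)^264^k\big\{f(\mu(I)/\lambda_k^2)+e^{-6k}\big\}\le\frac1{|I|}\int_I\varphi_k(\sigma_t)\,dt.\tag{6.8}$$
*Moreover, $\sqrt n\,\Sigma_k\le C\int_0^1\varphi_k(\sigma_t)dt$ and $\Theta\le n^{-2/3}(\int_0^1\sigma_t^3dt)^{4/3}$.*

*Proof.* Put $x_k=(k+1)16^k$. Since $|I|/\lambda_k^2\le1/x_k$, Jensen's inequality gives (6.8). Summing over $I$ gives the bound on $\Sigma_k$. The bound on $\Theta$ follows from Hölder's inequality.

Let $k_0$ be the least $k$ with $x_k>s^2$, so that $k_0+1\le C\log(e+s)$. For $k<k_0$ use $f(x)\le x$, and for $k\ge k_0$ use $f(x)\le x^3$. Then
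$$\sum_k\varphi_k(s)\le C+\sum_{k<k_0}(k+1)4^ks^2+\sum_{k\ge k_0}\frac{s^6}{(k+1)64^k}\le C+Cs^3\sqrt{k_0+1}.\qquad∎$$

### 6.3 Proof of Theorem 2

We may assume $\mathbb EV_n<\infty$. By (3.1),
$$\mathbb E\big(S_j(R)-[X]_{t_j}\big)^2\le C\,\mathbb E\Big\{\sum_i\int_{t_{i-1}}^{t_i}(X_t-R_{i-1})^2\mu(dt)+\sum_i(\Delta R_i)^2+(X_{t_j}-R_j)^4\Big\}.$$
Insert Lemma 6.1 and bound each maximum by a sum. The terms coming from $\lambda_0$ satisfy $\lambda_0^2[X]_1+n\lambda_0^2/m_0^2+\lambda_0^4\le C\Sigma_0$. The others are bounded by (6.3) and (6.4). Therefore
$$\max_{j\le n}\mathbb E\big(S_j(R)-[X]_{t_j}\big)^2\le C\,\mathbb E\Big(\sum_k\Sigma_k+\Theta\Big).\tag{6.9}$$
The theorem follows from Lemma 6.3 and $|\tilde Q-S_n(R)|\le(\log n/n)^{1/4}$. ∎

### 6.4 Proof of Theorem 5

**Reduction.** The process $W=\int\sigma^{-1}dX^m$ is a Brownian motion. Stop when $\int_0^t\{\Phi(\sigma_s)+b_s^2\sigma_s^2\}ds$ reaches a large constant, and continue with $\sigma=1$ and $b=0$. This changes the data only on an event of $\mathcal F$ of arbitrarily small probability. Girsanov's theorem then removes the drift. Its density is $\mathcal F$-measurable, so it preserves the law of the noise and stable convergence. We may thus assume that $dX=\sigma\,dW$ and that $\int_0^1\Phi(\sigma_t)dt$ is bounded by a constant. Constants may now depend on the model, unless they are called absolute.

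For $t\in(0,1]$ we write $i=\lceil nt\rceil$, and we regard sequences indexed by $i$ or by blocks as processes in $t$. Convergence in measure, $L^p$ norms and uniform integrability (UI) refer to $\bar{\mathbb P}=\mathbb P\otimes dt$. We use two facts.

**(F1)** Time translation is continuous in $L^p(\bar{\mathbb P})$ for $1\le p<\infty$. Hence the averages of a fixed process $y\in L^p$ over $I_{k,i}$, or over the preceding block, converge to $y$ in $L^p$.

**(F2)** Let $\eta_n\to0$, and let $s_n(t)\in[t-\eta_n,t]$ be deterministic step functions. If $Y^n$ is UI and $Y_t^n$ is $\mathcal G_{t+\eta_n}$-measurable, then
$$\sup_u\Big|\int_0^u\big(Y_t^n-\mathbb E[Y_t^n\mid\mathcal G_{s_n(t)}]\big)dt\Big|\overset{\mathbb P}\to0 .$$

To see (F2), truncate so that $Y^n$ is bounded. The integrands at times more than $2\eta_n$ apart are then orthogonal, which gives convergence for each $u$. Uniformity follows because the integrals are uniformly Lipschitz in $u$.

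We write $\mathbb E_r$ for conditional expectation given $\mathcal G_r$, where $r=t_{i-N-2}$. By Lemma 6.4 and dominated convergence,
$$\lim_{k_0\to\infty}\limsup_n\sqrt n\,\mathbb E\Big(\sum_{k>k_0}\Sigma_k+\Theta\Big)=0.\tag{6.10}$$

**Step 1: the pilot estimators.** By Lemma 6.4, the right side of (6.9) is $O(n^{-1/2})$. Let $\bar\sigma_j^2$ be the average of $\sigma^2$ over block $j$. Since $B^3/\sqrt n\to0$, we get $\max_{j\ge3}|\hat\sigma_j^2-\bar\sigma_{j-1}^2|\to0$ in probability. Also $\hat a\to a_0$ in probability.

We may therefore replace $\hat\sigma_j^2$ by $\hat\sigma_j^2\wedge(\bar\sigma_{j-1}^2+1)$ and $\hat a$ by $\hat a\vee(a_0/2)$. The forecast $H_i$ remains $\mathcal G_{t_{i-1}}$-measurable, which is all that (3.1) requires.

The function $x\mapsto\Phi(\sqrt x)$ is convex. So $\Phi(\hat\sigma_j)$ is at most $C$ times one plus the average of $\Phi(\sigma)$ over block $j-1$. In particular $\Phi(\hat\sigma_j)\le CB$. By (F1) and Vitali's theorem,
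$$\Phi(\hat\sigma)\to\Phi(\sigma)\ \text{ in }L^1,\qquad\sigma^*:=a_0c\to\sigma\ \text{ in }L^3.\tag{6.11}$$
Thus $c^3$ is UI. In the same way $\hat\sigma^3\to\sigma^3$ in $L^1$, so $\widehat{AVAR}$ is consistent.

**Step 2: the kernel forecast.** Let $\mathcal T_n=\{t:w_{i-1}+w_i>0\}$. Its Lebesgue measure tends to one. On $\mathcal T_n$, the indices $i-1$ and $i$ lie in the same block and $c$ is $\mathcal G_r$-measurable. All processes defined in this step are set to zero outside $\mathcal T_n$.

Put $q_h=\omega(ch/\sqrt n)\mathbb 1\{h<N\}$, $p_0=0$, and $p_h=q_{h-1}-q_h$ for $h\ge1$. With $\Delta X_l=X_{t_l}-X_{t_{l-1}}$,
$$
\begin{aligned}
\xi_t&:=n^{1/4}(X_t-F_{i-1})=n^{1/4}\Big\{X_t-X_{t_{i-2}}+\sum_{h\ge1}q_h\Delta X_{i-1-h}-\sum_{h\ge1}p_h\epsilon_{i-1-h}\Big\},\\
\zeta_t&:=n^{3/4}\Delta F_i=n^{3/4}\Big\{\sum_{h\ge1}p_h\Delta X_{i-h}+\sum_{h\ge1}(p_h-p_{h-1})\epsilon_{i-h}\Big\}.
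\end{aligned}
$$
Both have the form $\int_r^t\alpha(s)dX_s+\sum_h\psi_h\epsilon_{i-h}$, with $\mathcal G_r$-measurable coefficients and $\max_h|\psi_h|\le CB^2n^{-1/4}$.

We have $\omega'(0)=0$, $\int_0^\infty\omega^2=\frac54$ and $\int_0^\infty\omega'^2=\int_0^\infty\omega''^2=\frac14$. The truncation at $N$ is negligible because $cN/\sqrt n\ge n^{1/6}/B$. Riemann sums therefore give, uniformly in $c\in[1/B,B]$:

| | $\int\alpha^2$ | $\sum\psi_h^2$ | bound on $\alpha(s)^2$ |
|---|---|---|---|
| $\xi$ | $\sim5/(4c)$ | $\sim c/4$ | $C\sqrt n\,e^{-c\sqrt n(t-s)}$ |
| $\zeta$ | $\sim c/4$ | $\sim c^3/4$ | $Cc^2\sqrt n\,e^{-c\sqrt n(t-s)}$ |

Define $\xi^*$ and $\zeta^*$ by replacing $dX_s$ with $\sigma_t^*dW_s$. On $\{1/K\le c\le K\}$, the squared $L^2$ norms of $\xi-\xi^*$ and $\zeta-\zeta^*$ are at most
$$C_K\int_0^\infty\sqrt n\,e^{-\sqrt ns/K}\,\|\sigma_{\cdot-s}-\sigma^*\|_2^2\,ds.$$
This tends to zero by (F1) and (6.11). Since $\sigma>0$, letting $K\to\infty$ yields
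$$\xi-\xi^*\to0,\qquad\zeta-\zeta^*\to0\qquad\text{in measure.}\tag{6.12}$$

Given $\mathcal G_r$, the variables $\xi^*$ and $\zeta^*$ are sums of independent centered terms. The table and Rosenthal's inequality give, on $\mathcal T_n$ and for large $n$,
$$4\,\mathbb E_r\big[(\sigma^*\xi^*)^2+a_0^2\zeta^{*2}\big]=(1+o(1))\,8a_0\sigma^{*3},\tag{6.13}$$
$$\mathbb E_r\big[(\sigma^*\xi^*)^4+\zeta^{*4}\big]\le Cc^6,\qquad\mathbb E_r\,\xi^{*6}\le C(1+\sigma^{*3}).\tag{6.14}$$
The last constant is absolute, because $\mathbb E_r\xi^{*2}\sim\frac32a_0\sigma^*$, $a_0\le1$ and $\sum_h\psi_h^6\to0$ uniformly.

If $Y\ge0$ vanishes outside $\mathcal T_n$ and $\mathbb E_rY^2\le Cc^6$, then $Y$ is UI. Indeed, $Y\mathbb 1\{c\le K\}$ is bounded in $L^2$, and $\|Y\mathbb 1\{c>K\}\|_1\le C\|c^3\mathbb 1\{c>K\}\|_1$. This applies to $(\sigma^*\xi^*)^2$, to $\zeta^{*2}$, and to the square of the noise part of $\zeta$.

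Let $\zeta'$ be the price part of $\zeta$. By the table, the bracket of $\zeta'_t/\sqrt c$ is at most $C$ times the Hardy–Littlewood maximal function of $\sigma^2$ at $t$. By BDG and the maximal inequality, $\zeta'^2/c$ is bounded in $L^{3/2}$. Since $c^3$ is UI, Hölder's inequality shows that $\zeta'^2$ is UI. Hence $\zeta^2$ is UI.

**Step 3: the robust forecast.** Put $e_t=n^{1/4}(X_t-R_{i-1})$. We first show that
$$\sigma^2e^2\quad\text{and}\quad n^{3/2}(\Delta R)^2\quad\text{are UI.}\tag{6.15}$$
Split the bounds of Lemma 6.1 at a level $k_0$. By (6.3), (6.4) and (6.10), the levels above $k_0$ contribute terms whose $L^1$ norm is small when $k_0$ and then $n$ are large. The remaining terms are at most $C_{k_0}\sigma^2$ and $C_{k_0}(1+\sum_{k\le k_0}\sqrt n\,u_k^2)$, respectively. For fixed $k$, $\sqrt n\,u_k^2$ is bounded in $L^{3/2}$ by BDG and Jensen's inequality. This proves (6.15). The same splitting gives
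$$\max_j\mathbb E(X_{t_j}-R_j)^4=o(n^{-1/2}).\tag{6.16}$$

Now fix $K$, and let $n$ be so large that $n^{1/4}\lambda_J\ge K$. Since $n^{1/4}\lambda_k\le60\cdot2^k\sqrt{k+1}$, Lemma 6.1 gives
$$\Psi(|e_t|\wedge K)\le C+C\sum_k(k+1)^264^k\chi_{k,i}.$$
By (6.2) and (6.8),
$$\mathbb E_r\Psi(|e_t|\wedge K)\le C+C\,\mathbb E_r\sum_k\frac1{|I_{k,i}|}\int_{I_{k,i}}\varphi_k(\sigma_s)\,ds,$$
with $C$ absolute. By (F1) and dominated convergence, the last sum converges in $L^1$ to $\sum_k\varphi_k(\sigma_t)\le C(1+\Phi(\sigma_t))$. Applying (F2) to both sides gives, uniformly in $u\le v$,
$$\int_u^v\Psi(|e_t|\wedge K)\,dt\le C\int_u^v(1+\Phi(\sigma_t))\,dt+o_{\mathbb P}(1),$$
with $C$ absolute. The same bound holds for $\xi$, by (6.11), (6.12), (6.14), (F2) and $\Psi(x)\le x^6$. The corresponding bounds in expectation do not depend on $K$, so $e$ and $\xi$ are tight under $\bar{\mathbb P}$.

On $\mathcal T_n$ we have $n^{1/4}(F_{i-1}-R_{i-1})=e_t-\xi_t$, so $|G_{i-1}|\le|e_t|+|\xi_t|$ everywhere. Using (6.11), we obtain an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and each fixed $K$,
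$$\max_{i_1\le i_2}\ \frac1n\sum_{i_1<i\le i_2}\big\{\Psi(|G_i|\wedge K)-\Lambda(1+\Phi(\hat\sigma))\big\}\overset{\mathbb P}\to0.\tag{6.17}$$

**Step 4: the cap.** Suppose $O_{i_2}>2\eta$ for some $\eta>0$, and let $i_1$ be the last earlier index with $O_{i_1}\le\eta$. Then $O_{i_1+1}\le\eta+B^6/n$, and $|G_i|\le1/\eta$ for $i_1+1<i\le i_2$. So the maximum in (6.17), with $K=1/\eta$, is at least $\eta-B^6/n$.

It follows that $\max_iO_i\to0$ and $\min_iK_i\to\infty$ in probability. Since $e$ and $\xi$ are tight,
$$\bar{\mathbb P}(H_{i-1}=F_{i-1},\ H_i=F_i)\to1.\tag{6.18}$$

On the other hand, $G_i=0$ whenever $O_{i-1}\ge1$. Thus $O_n\le1+B^6/n$, and $\Psi(|G|)$ is bounded in $L^1$. For every $\eta>0$ and $s,x\ge0$,
$$s^2x^2\le\eta\Psi(x)+C_\eta\Phi(s).\tag{6.19}$$
Indeed, if $s^2x^2>\eta\Psi(x)$, then $x^4<\eta^{-1}s^2\log(e+x)$. This forces $x\le C_\eta(1+s)$, and then $x^2\le C_\eta s\sqrt{\log(e+s)}$. By (6.19), $\sigma_t^2G_{i-1}^2$ is UI.

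Next, $|\Delta w_i|\le1/N$, $K_i\le B$ and $|\Delta K_i|\le CB^8/n$. Hence
$$n^{3/4}|\Delta H_i|\le2n^{3/4}|\Delta R_i|+|\zeta_t|+o(1),$$
with a deterministic $o(1)$. Define
$$U_t=2n^{1/4}\sigma_t(X_t-H_{i-1})=2\sigma_t(e_t-G_{i-1}),\qquad U_t'=2n^{3/4}\Delta H_i .$$
By (6.15), Step 2 and the bounds just obtained, $U^2$ and $U'^2$ are UI. By (6.12), (6.18) and Vitali's theorem,
$$U-2\sigma^*\xi^*\to0,\qquad U'-2\zeta^*\to0\qquad\text{in }L^2.\tag{6.20}$$

**Step 5: the limit.** Since $H_n=R_n$, (3.1) and (6.16) give
$$n^{1/4}\big(S_n(H)-[X]_1\big)=\sum_i\eta_i+o_{\mathbb P}(1),\qquad\eta_i=\int_{t_{i-1}}^{t_i}U_t\,dW_t+n^{-1/2}U'_{t_i}\epsilon_i .$$
We apply Theorem IX.7.28 of Jacod and Shiryaev (2003). Write $\mathbb E_{i-1}=\mathbb E[\,\cdot\mid\mathcal G_{t_{i-1}}]$. For square integrable martingale differences $\eta_i$, the sum converges stably to $\mathcal{MN}(0,v_1)$ if the following hold in probability for each $u$:

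- (a) $\sum_{t_i\le u}\mathbb E_{i-1}\eta_i^2\to v_u$, with $v$ continuous;
- (b) the conditional Lindeberg condition;
- (c) $\sum_{t_i\le u}\mathbb E_{i-1}[\eta_i(Y_{t_i}-Y_{t_{i-1}})]\to0$, for $Y=W$ and for every bounded martingale $Y$ orthogonal to $W$.

By (F2), (6.20), (6.13) and (6.11), condition (a) holds with $v_u=8a_0\int_0^u\sigma_t^3dt$. For (b), split $U$ and $U'$ into bounded parts and parts of small $L^2$ norm. This shows that $n\eta_i^2$ is UI, which implies (b).

For $Y=W$, the sum in (c) is a time integral of $\mathbb E_{i-1}U_t$. It tends to zero by (F2), (6.20) and $\mathbb E_r[\sigma^*\xi^*]=0$.

For $Y$ orthogonal to $W$, only the noise term contributes. Since $\epsilon_i$ is independent of $\mathcal G_{t_i-}$, the expected absolute value of the sum is at most
$$\sum_ix_i\big(\mathbb E(Y_{t_i}-Y_{t_i-})^2\big)^{1/2},\qquad x_i^2=n^{-1}\mathbb EU_{t_i}'^2 .$$
Here $\sum_ix_i^2$ is bounded and $\max_ix_i\to0$, by uniform integrability. Also $\sum_{s\in\mathbb Q}\mathbb E(Y_s-Y_{s-})^2<\infty$. So the sum tends to zero, and (c) holds.

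This proves the CLT for $S_n(H)$. Finally $S_n(H)-S_n(R)=O_{\mathbb P}(n^{-1/4})$, so $\tilde Q=S_n(H)$ with probability tending to one. ∎

### 6.5 Proof of Theorem 3(i) and Proposition 6

Take a grid partition and the submodel $d\mu_\theta=(1+\theta g_I)\,d\mu$ on each cell $I$, with $|\theta|\le\theta_0$. Reveal $X$ at the endpoints of the cells, which can only lower the risk. The cells then give independent observations.

Put $s=1+\theta g_I$. A cell with $\mu(I)>0$ supplies its increment, with law $\mathcal N(0,s\mu(I))$. It also supplies the interior observations minus their interpolation in the time scale $\mu$. These are independent of the increment and have law $\mathcal N(0,s\Gamma_I+a_0^2\mathrm{Id})$, where $\Gamma_I$ is the covariance matrix of the bridge under $\mu$. If $x_l$ are the eigenvalues of $\Gamma_I$, the Fisher information satisfies
$$\mathcal J(\theta)\le\sum_I\frac{g_I^2}{2s^2}\Big\{1+\sum_l\Big(\frac{sx_l}{sx_l+a_0^2}\Big)^2\Big\},\qquad\sum_lx_l\le n|I|\mu(I).\tag{6.21}$$
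The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,
$$\sup_{|\theta|\le\theta_0}\mathbb E_{\mu_\theta}\big(\hat Q-\mu_\theta(0,1]\big)^2\ge\frac{\big(\sum_Ig_I\mu(I)\big)^2}{\sup_\theta\mathcal J(\theta)+\pi^2/\theta_0^2}.\tag{6.22}$$

*Theorem 3(i).* Going from left to right, close a cell $P$ at the first grid point where $n|P|\mu(P)\ge1$. At least one cell is closed, and one unfinished cell may remain. Let $v=\sum_P\mu(P)^2$, over all cells. Merging the unfinished cell with its neighbor shows that $V_n\le8v$.

Take $\theta_0=\frac12$ and $g=\mu(P)/\sqrt v$ on $P$. Split each $P$ into its last step and the rest. The last step has no interior point, and the rest satisfies $n|I|\mu(I)<1$. By (6.21), $\mathcal J\le Ca_0^{-2}\sum_P\mu(P)^2/v=Ca_0^{-2}$. The numerator in (6.22) equals $v$, which proves the claim. ∎

*Proposition 6.* We may assume $\mu\ne0$. Fix $K>0$ and a continuous function $g$. Use cells of $\lceil K\sqrt n\rceil$ steps, let $g_I$ be the value of $g$ at the left endpoint, and take $\theta_0=n^{-1/8}$. Put $T_I=\sum_l(x_l/(x_l+a_0^2))^2$.

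Consider the cell containing a Lebesgue point $t\in(0,1)$ of $\sigma^2$, and identify $\Gamma_I$ with an operator on step functions in $L^2[0,1]$. It converges in Hilbert–Schmidt norm to the operator with kernel $K^2\sigma_t^2(x\wedge y-xy)$, whose eigenvalues are $K^2\sigma_t^2/(\pi l)^2$. Hence
$$T_I\to\sum_{l\ge1}\Big(\frac{K^2\sigma_t^2}{K^2\sigma_t^2+a_0^2\pi^2l^2}\Big)^2\le\frac{K\sigma_t}{4a_0}.$$
By (6.21), $T_I$ is at most a constant times the average of $\sigma^2$ over $I$, so it is uniformly integrable in $t$. The last, shorter cell contributes $o(\sqrt n)$ to $\mathcal J$. Therefore
$$\limsup_nn^{-1/2}\sup_\theta\mathcal J(\theta)\le\int_0^1g^2\Big(\frac1{2K}+\frac\sigma{8a_0}\Big)dt .$$
Using (6.22) and letting $K\to\infty$ gives the lower bound $8a_0(\int g\sigma^2)^2/\int g^2\sigma$.

Now let $g$ tend boundedly and almost everywhere to $\sigma\wedge M$. The limit is at least $8a_0\int(\sigma\wedge M)\sigma^2$. Finally let $M\to\infty$. ∎

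### 6.6 Proof of Theorem 3(ii) and Theorem 7

We first define a *burst*. Fix $\theta>0$ and $D$ disjoint grid intervals of $m$ steps each. Choose one of them, $I=(t^*,t^*+m/n]$, uniformly at random. Independently, take a fair coin $\iota\in\{0,1\}$ and a standard Brownian motion $W'$. Let
$$\varrho=\inf\{u\ge\tfrac12:W'_u=0\}\wedge1,\qquad Y_t=\sqrt\theta\;W'_{\varrho\wedge(n(t-t^*)_+/m)} .$$
With $I$ and $\iota$ included in the initial $\sigma$-field, $\iota Y$ is a continuous martingale. The squared volatility of $Y$ takes the values $0$ and $n\theta/m$, and $\theta/2\le[Y]_1\le\theta$.

**Lemma 6.5.** *There is an absolute constant $p_0>0$ such that, if $m\theta\le a_0^2\log D$, every estimator based on $(\iota Y_{t_i}+\epsilon_i)_{i\le n}$ and on independent auxiliary variables satisfies*
$$\mathbb P\big(|\hat Q-\iota[Y]_1|\ge\theta/4\big)\ge p_0 .$$

*Proof.* The event $E=\{\varrho<1,\ \sup_{u\le\varrho}|W'_u|\le1\}$ has an absolute probability $p>0$. On $E$, the path $Y$ vanishes outside $I$ and $\sum_iY_{t_i}^2\le m\theta$.

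Let $P_0$ be the law of the data given $\iota=0$, and $P_1$ its law given $\iota=1$ and $E$. If $Y,\tilde Y$ are independent copies of the burst conditioned on $E$, then
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbb E\exp\Big(a_0^{-2}\sum_iY_{t_i}\tilde Y_{t_i}\Big)\le1+\frac{e^{m\theta/a_0^2}}D\le2 .$$
Hence $P_1(\hat Q\ge\theta/4)^2\le2P_0(\hat Q\ge\theta/4)$. So either $P_0(\hat Q\ge\theta/4)\ge\frac18$ or $P_1(\hat Q<\theta/4)\ge\frac12$. Take $p_0=\min(1/16,p/4)$. ∎

*Theorem 3(ii).* Let $X=\iota Y$, with $m=\lceil n^{1/4}\rceil$, $\theta=a_0^2\log n/(2m)$, and $D=\lceil\sqrt n\rceil$ intervals inside $[\frac14,\frac34]$. By Lemma 6.5, every estimator has risk at least $c(\log n)^2n^{-1/2}$.

Cut $I$ into $r=\lceil\sqrt{\log n}\rceil$ nearly equal cells, and use one further cell on each side of $I$. This gives
$$V_n\le C(\theta^2/r+r^3/m^2+n^{-2})\le C(\log n)^{3/2}n^{-1/2},$$
which proves the claim. ∎

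*Theorem 7.* For each $r\ge1$, choose $v_r\ge8^r$ with
$$\phi(v_r)+v_r^3\le4^{-r}\Phi(v_r).$$
By assumption, $v_r$ can be taken as large as we wish. Put
$$m_r=\big\lceil2^{-r}v_r(\log v_r)^{3/2}\big\rceil,\qquad n_r=\Big\lceil\frac{v_r^2m_r^2}{a_0^2\log v_r}\Big\rceil,\qquad\theta_r=\frac{(v_r^2-1)m_r}{n_r}.$$
Then $n_r\to\infty$ and, with constants depending only on $a_0$,
$$m_r\theta_r\le a_0^2\log v_r,\qquad\frac{m_r}{n_r}\asymp\frac{2^r}{\Phi(v_r)},\qquad\sqrt{n_r}\,\theta_r^2\asymp2^r.\tag{6.23}$$

Since $2^{-r}n_r/m_r\ge cv_r^3$, the interval $(2^{-r},2^{1-r}]$ contains at least $v_r$ disjoint intervals of $m_r$ steps of the grid with mesh $1/n_r$, provided $v_r$ is large enough. Build independent bursts $\iota_rY^r$ on these families. With an independent Brownian motion $W$, set
$$X=W+\sum_{r\ge1}\iota_rY^r .$$
As $\sum_r\theta_r<\infty$, this is a continuous martingale. Its volatility equals $v_r$ while burst $r$ is running, and $1$ otherwise. By (6.23),
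$$\int_0^1\{\phi(\sigma_t)+\sigma_t^3\}\,dt\le\phi(1)+1+C\sum_r2^{-r}.$$

At sample size $n_r$, reveal $W$ and all the other bursts. By Lemma 6.5, every estimator errs by at least $\theta_r/4$ with probability at least $p_0$. By (6.23), $n_r^{1/4}\theta_r\to\infty$. ∎

### 6.7 Proof of Corollary 4

(i) Let $0<g<\gamma_0$. Then $\tau(2-g)\ge\gamma(\mu)>g$. Hence
$$\Pi_t=\sum_{I\text{ dyadic}}\mu(I\cap(0,t])^{2-g}|I|^{-g}$$
is a finite, continuous, adapted and increasing process. By stopping and Girsanov's theorem, we may assume that $X$ is a local martingale and that $\Pi_1\le M$ for a constant $M$.

Starting from $(0,1]$, bisect an interval whenever $n|I|\mu(I)>1$. Each bisected interval satisfies
$$(n|I|)^{-2}\le n^{-g}\mu(I)^{2-g}|I|^{-g}\le Mn^{-g}.$$
So the procedure stops, and for large $n$ every final interval has length at least $2/n$. A final interval satisfies $\mu(I)+1/(n|I|)\le2/(n|I|)$. Summing the first inequality above over the parents, the squares of these quantities add up to at most $32Mn^{-g}+4n^{-2}$.

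Round the endpoints up to the grid. Each cell keeps at least half its length, and lies in the union of the original cell and its right neighbor. Hence $V_n\le C_Mn^{-g}$. Since $g<\gamma_0$ is arbitrary, Theorem 2 gives the claim.

(ii) Suppose the claim fails. By Theorem 3(i), $V_n\le Cn^{-g}$ for all $n$. Let $h,x\le1$ be powers of two, and let $D(h,x)$ be the number of dyadic intervals of length $h$ with $\mu(I)\ge x$. Take $n=1/(hx)$ and a minimizer in (2.1).

A cell of length at most $h$ contributes at least $x^2$ to $V_n$, and meets at most two dyadic intervals of length $h$. A counted interval $I$ that meets no such cell is covered by at most two cells, and one of them satisfies $\mu(P\cap I)\ge x/2$. Since $\mu(P)^2\ge\sum_I\mu(P\cap I)^2$, we obtain
$$D(h,x)\,x^2\le6V_n\le C(hx)^g .$$
For small $h$, all intervals have mass at most one. Summing over $x=1,\frac12,\frac14,\dots$ gives
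$$\sum_{|I|=h}\mu(I)^{2-\gamma}\le\sum_x(2x)^{2-\gamma}D(h,x)\le Ch^g\sum_xx^{g-\gamma}\le Ch^g .$$
Thus $\tau(2-\gamma)\ge g>\gamma$, which contradicts (2.3). ∎

### 6.8 Proof of Proposition 1

The local RK is a quadratic form in the independent centered Gaussian variables $\Delta X_i$ and $\epsilon_i$. Distinct monomials of degree two are uncorrelated, so any subfamily of them gives a lower bound on the variance. Put $L^*=n^{(1+d)/(3+d)}$.

Suppose first that $L_j\le L^*$ on some block. Let $\omega_h$ be the weight of lag $h$ on that block, with $\omega_0=1$, and put $D_h=\omega_{h-1}-2\omega_h+\omega_{h+1}$. Then $\sum_{h=1}^{L_j+1}hD_h=1$, so $\sum_hD_h^2\ge cL_j^{-3}$ by the Cauchy–Schwarz inequality. For at least $cn$ indices $i$ in the interior of the block, the coefficient of $\epsilon_i\epsilon_{i-h}$ is $-2D_h$ for all $1\le h\le L_j+1$. The variance is therefore at least $cn(L^*)^{-3}=cn^{-2d/(3+d)}$.

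Suppose instead that all $L_j>L^*$. There is $c>0$ such that any two returns in the same block, at most $cL^*$ steps apart, appear with coefficient at least one. The variance is then at least a constant times $\sum_I\mu(I)^2$, where $I$ ranges over a partition into intervals whose lengths are of order $L^*/n$. This sum is comparable to the dyadic sum at the same scale, which is $(L^*/n)^{d+o(1)}=n^{-2d/(3+d)-o(1)}$.

Finally, concavity gives $\gamma=\tau(2-\gamma)\ge(1-\gamma)d$. So $\gamma\ge d/(1+d)$, and this exceeds $2d/(3+d)$ for $0<d<1$. ∎

## References

Altmeyer, R. and Bibinger, M. (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. *Stochastic Processes and their Applications* 125.

Bacry, E., Delour, J. and Muzy, J.-F. (2001). Multifractal random walk. *Physical Review E* 64.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76.

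Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* 73.

Christensen, K., Oomen, R. and Podolskij, M. (2014). Fact or friction: jumps at ultra high frequency. *Journal of Financial Economics* 114.

Clinet, S. and Potiron, Y. (2018). Efficient asymptotic variance reduction when estimating volatility in high frequency data. *Journal of Econometrics* 206. arXiv:1701.01185.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

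Hoffmann, M., Munk, A. and Schmidt-Hieber, J. (2012). Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119.

Jacod, J. and Mykland, P. A. (2015). Microstructure noise in the continuous case: approximate efficiency of the adaptive pre-averaging method. *Stochastic Processes and their Applications* 125.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kesseböhmer, M. and Niemann, A. (2022). Spectral dimensions of Kreĭn–Feller operators and $L^q$-spectra. *Advances in Mathematics* 399.

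Koike, Y. (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. *Statistical Inference for Stochastic Processes* 20.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics* 39.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Rhodes, R. and Vargas, V. (2014). Gaussian multiplicative chaos and applications: a review. *Probability Surveys* 11.

Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. *Journal of Econometrics* 159.

Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. *Bernoulli* 12.
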